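# Simultaneous Discrimination between Finitely Many Pure Quantum States: Local Measurements Guarantee Exactly Half the Chernoff Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many copies of one of $r$ known pure states are measured, and only afterwards a pair containing the true state is announced. A joint measurement can attain the quantum Chernoff distances of all pairs at once. We determine the largest fraction of these distances that local measurements guarantee over all sets of $r$ pure states: it is $1$ for $r\le 3$ and $1/2$ for every $r\ge4$. One half is attained by adaptive single-copy measurements. The matching bound holds for all PPT measurements, and sets of four qubit states suffice to prove it. If $r$ is unrestricted, adaptive measurements on blocks of any fixed size also guarantee only one half. As a consequence, in ordinary discrimination between four pure product states with non-identical factors, measuring the factors in a prescribed order can cost arbitrarily close to half of the error exponent.

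**Keywords:** multiple quantum state discrimination, quantum Chernoff distance, post-measurement information, local measurements, error exponents.

## 1 Introduction

When $n$ copies of a quantum system are used to decide between two states, the smallest error probability decays exponentially in $n$, at a rate given by the quantum Chernoff distance [17], [2]. For a finite set of states, Nussbaum and Szkoła [18] showed that the rate cannot exceed the Chernoff distance of the closest pair, and that for pure states a Gram-Schmidt measurement attains this value. Li [14] proved attainability for mixed states, and dimension-free one-shot versions have since been found [7], [13]. For pure states no joint measurement is needed. Adaptive measurements of single copies are exactly optimal for two states [1], and Nair, Guha and Tan [15] showed that they attain the exponent of [18] for every finite set. Numerical bounds show a gap to joint measurements for three coherent states at small energies [16], and indicate an asymptotic gap for two mixed states [5].

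The bound in [18] is proved by turning one measurement into a binary test for each pair of states. The attainability theorem of [18] says that all these tests can be as good as the optimal test for the *closest* pair. We ask whether each of them can be as good as the optimal test for its *own* pair. Operationally, the pair is announced after the measurement has been completed. This is state discrimination with post-measurement information, introduced in [3] and studied further in [8], [6]. Those works treat success probabilities for a single preparation, whereas our subject is the error exponent for many copies.

For joint measurements the answer is yes, by a short argument. Our main result is that local measurements can lose half of the exponent, and never more. The loss is proved for all measurements with positive partial transposes, hence for all local operations and classical communication between the copies, and also for adaptive measurements on blocks of bounded size. Thus the equivalence between local and joint measurements found in [1], [15] ends at the closest pair. For a family of regular polygons on the Bloch sphere we find the optimal local exponent exactly. We also deduce that the theorem of [15], unlike that of [18], does not extend to non-identical factors measured in their order of arrival. That the order complicates matters for time-varying signals was noticed in [15].

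Our constructions use three known ideas: sequential elimination of hypotheses [15], unambiguous discrimination of two states [11], and the description of zero-error list measurements by Gram matrices [12].

## 2 Notation and Main Results

Let $\Sigma=\{\rho_i\}$ be a set of $r\ge2$ different pure states $\rho_i=|v_i\rangle\langle v_i|$ on a finite-dimensional Hilbert space $\mathcal H$. Put $c_{ij}:=|\langle v_i|v_j\rangle|$. The *quantum Chernoff distance* of a pair is $\xi_{ij}:=-2\log c_{ij}$.

A measurement is a POVM $E=\{E_y\}$ on $\mathcal H^{\otimes n}$ with finitely many outcomes. Write $P_i(y):=\mathrm{tr}[\rho_i^{\otimes n}E_y]$. If the pair $\{i,j\}$ is announced and its members are equally likely, the best decision based on $y$ has the *pair error probability*

$$\mathrm{Err}_{ij}(E):=\frac12\sum_y\min\{P_i(y),P_j(y)\}\ .$$

Helstrom's formula [10] gives $\mathrm{Err}_{ij}(E)\ge c_{ij}^{2n}/4$. If a larger set of equally likely states is announced, the maximum likelihood decision errs with probability at most the sum of its pair error probabilities. It therefore suffices to consider pairs.

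Besides the class $\mathrm{ALL}$ of all measurements we use the following classes.

- $\mathrm{AD}_k$: the copies are measured in order, in consecutive blocks of at most $k$ copies. The size of a block and its POVM may depend on all earlier outcomes. Only classical information is kept between blocks.
- $\mathrm{PPT}$: every $E_y$ remains positive under transposition of any subset of the $n$ tensor factors. This property does not depend on the basis of $\mathcal H$ used for transposing. The class contains all separable measurements, and in particular $\mathrm{AD}_1$.

Our examples are regular polygons on a circle of latitude of the Bloch sphere. For $0<c<1$ let

$$v(\theta):=\sqrt{\tfrac{1+c}2}\,|0\rangle+e^{\mathrm i\theta}\sqrt{\tfrac{1-c}2}\,|1\rangle\ .$$

For $M\ge2$ let $\Sigma_{M,c}$ consist of the $2M$ states with vectors $v_j:=v(\pi j/M)$, $j\in\mathbb Z_{2M}$. Each *opposite pair* $\{m,m+M\}$ has overlap $c$. For these sets we write

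$$\xi:=-2\log c,\qquad \gamma:=\cos\frac{\pi}{2M},\qquad \overline{\mathrm{Err}}(E):=\frac1M\sum_{m=0}^{M-1}\mathrm{Err}_{m,m+M}(E)\ .$$

We begin with two lower bounds on the error probability.

**Theorem 1.** *For the set $\Sigma_{M,c}$, every $n$ and every $E\in\mathrm{PPT}$,*

$$\overline{\mathrm{Err}}(E)\ge\frac1M\,(c\gamma)^n\ .$$

The exponent is thus at most $\xi/2+\log(1/\gamma)$. Its ratio to $\xi$ tends to $1/2$ when $M\to\infty$ with $c$ fixed, and also when $c\to0$ with $M$ fixed.

**Theorem 2.** *For every $\varepsilon\in(0,1]$ there is $t_0>0$ with the following property. Put $\tau^2:=(1-c)/(1+c)$, and suppose that $k\tau^2\le t_0^2$ and $\gamma\ge e^{-2\varepsilon\tau^2}$. Then for the set $\Sigma_{M,c}$, every $n$ and every $E\in\mathrm{AD}_k$,*

$$\overline{\mathrm{Err}}(E)\ge\frac1{2M^2}\,e^{-(1/2+\varepsilon)n\xi}\ .$$

For given $k$ and $\varepsilon$, the assumptions are met by taking $c$ close to $1$ and then $M$ large.

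One half of the Chernoff distance is always attainable. We state this for arbitrary product vectors $w_i$, with $P_i(y):=\langle w_i|E_y|w_i\rangle$.

**Theorem 3.** *Let $w_i=v_{i,1}\otimes\dots\otimes v_{i,n}$, $1\le i\le r$, be products of unit vectors. There is $E\in\mathrm{AD}_1$ such that for all $i\ne j$*

$$\mathrm{Err}_{ij}(E)\le\sum_{\substack{J\subseteq\{1,\dots,n\}\\ |J|\le r-2}}2^{|J|}\prod_{\nu\notin J}|\langle v_{i,\nu}|v_{j,\nu}\rangle|\ .\tag{1}$$

*In particular, for $n>r-2$ identical copies, $\mathrm{Err}_{ij}(E)\le(2n+1)^{r-2}c_{ij}^{\,n-r+2}$.*

For small overlaps the exponent in Theorem 1 is exact.

**Theorem 4.** *For the set $\Sigma_{M,c}$ with $c\le3/10$ there are $E^{(n)}\in\mathrm{AD}_1$ with*

$$\lim_{n\to\infty}-\frac1n\log\overline{\mathrm{Err}}(E^{(n)})=\frac\xi2+\log\frac1\gamma\ .$$

The loss disappears if a single joint measurement is allowed, on a block whose size may depend on $\Sigma$.

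**Theorem 5.** *Let $k$ satisfy $c_{ij}^k\le1/r$ for all $i\ne j$, and let $n\ge k$. There is $E\in\mathrm{AD}_k$, consisting of one measurement on $k$ copies followed by single-copy measurements, such that $\mathrm{Err}_{ij}(E)\le\frac r2\,c_{ij}^{2n}$ for all $i\neq j$.*

The Gram-Schmidt test of [18] does not have this property for any ordering of $\Sigma_{2,c}$. Its first outcome has probability $((1+c^2)/2)^n$ under both neighbours of the first state, and these form an opposite pair.

For a class $\mathcal M$ of measurements, define the *guaranteed fraction* $\kappa_r(\mathcal M)$ as the supremum of all $\kappa>0$ such that every set of $r$ different pure states admits $E^{(n)}\in\mathcal M$ with

$$\liminf_{n\to\infty}-\frac1n\log\mathrm{Err}_{ij}(E^{(n)})\ge\kappa\,\xi_{ij}\qquad\text{for all }i\ne j\ .$$

**Corollary 1.** *We have $\kappa_r(\mathrm{ALL})=1$ for all $r$. If $\mathrm{AD}_1\subseteq\mathcal M\subseteq\mathrm{PPT}$, then*

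$$\kappa_r(\mathcal M)=1\quad\text{for }r\le3,\qquad\kappa_r(\mathcal M)=\tfrac12\quad\text{for }r\ge4\ .$$

*Moreover, $\inf_r\kappa_r(\mathrm{AD}_k)=1/2$ for every $k$.*

Finally we return to ordinary discrimination, where nothing is announced. Fix a finite alphabet of pairwise non-orthogonal unit vectors. Consider $r$ equally likely words $w_i$, each a tensor product of $N\ge2$ letters, and put $D:=\min_{i\ne j}\bigl(-\log|\langle w_i|w_j\rangle|^2\bigr)$. The estimates in [18, Sect. 4] use only the Gram matrix. They give a joint test with error probability $O(e^{-D})$ as $D\to\infty$ with $r$ fixed.

**Corollary 2.** *In this setting some test in $\mathrm{AD}_1$ has error probability at most $e^{-D/2+O(\log N)}$, where the implied constant depends only on $r$ and the alphabet. Conversely, for every $\varepsilon>0$ there are such an alphabet of qubit states and, for every even $N$, four words with $D$ proportional to $N$, for which every test in $\mathrm{AD}_1$ has error probability at least $\frac12e^{-(1/2+\varepsilon)D}$.*

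## 3 Error Bound for PPT Measurements

In this section we prove Theorem 1. The idea is that every outcome speaks against two nearly opposite states of the polygon, and that one fixed operator bounds the probabilities of all such pairs from below. Throughout, $j':=j+M+1$.

**Lemma 1.** *For the set $\Sigma_{M,c}$ and every measurement $E$,*

$$M\,\overline{\mathrm{Err}}(E)\ge\sum_y\mu(y),\qquad\text{where }\ \mu(y):=\min_{j}\sqrt{P_j(y)P_{j'}(y)}\ .$$

*Proof.* Fix $y$. From each opposite pair choose one index with the smaller probability, and let $L\subset\mathbb Z_{2M}$ be the set of chosen indices. Since $L$ is nonempty and proper, there is $j\in L$ with $j+1\notin L$. Then $j'\in L$. As $M\ge2$, the indices $j$ and $j'$ belong to different opposite pairs. Hence

$$\mu(y)\le\frac{P_j(y)+P_{j'}(y)}2\le\frac12\sum_{m=0}^{M-1}\min\{P_m(y),P_{m+M}(y)\}\ .$$

Summation over $y$ gives the claim. □

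*Proof (Theorem 1).* 1. Define

$$X:=\tfrac{1+c}2|0\rangle\langle0|-\tfrac{1-c}2|1\rangle\langle1|,\qquad\text{so that }\ \mathrm{tr}\,X=c\ .$$

Fix $j$, put $\delta:=\pi+\pi/M$, and let $A:=e^{\mathrm i\delta/2}|v_j\rangle\langle v_{j'}|$. The diagonal entries of $A$ are $\frac{1+c}2e^{\mathrm i\delta/2}$ and $\frac{1-c}2e^{-\mathrm i\delta/2}$. Its off-diagonal entries are $\frac12\sqrt{1-c^2}\,e^{\pm\mathrm i(\pi j/M+\delta/2)}$, which are complex conjugates. Since $\sin(\delta/2)=\gamma$, we obtain

$$\gamma X=\frac{A-A^*}{2\mathrm i}\ .\tag{2}$$

The left side does not depend on $j$.

2. Choose an orthonormal basis of $\mathbb C^2$ in which $v_j$ and a phase multiple of $v_{j'}$ have real coordinates. Transposition $T$ in this basis fixes $\rho_j$ and $\rho_{j'}$, and $A^*$ equals $A^T$ up to a phase. For $J\subseteq\{1,\dots,n\}$ let $T_J$ transpose the factors in $J$. Expanding the $n$-th tensor power of (2) gives

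$$\gamma^n\bigl|\mathrm{tr}[E_yX^{\otimes n}]\bigr|\le2^{-n}\sum_J\bigl|\mathrm{tr}[E_y(A^{\otimes n})^{T_J}]\bigr|=2^{-n}\sum_J\bigl|\langle v_{j'}^{\otimes n}|E_y^{T_J}|v_j^{\otimes n}\rangle\bigr|\ .$$

Each $E_y^{T_J}$ is positive. Its expectations in $v_j^{\otimes n}$ and $v_{j'}^{\otimes n}$ are $P_j(y)$ and $P_{j'}(y)$, because $T_J$ fixes these two states. By the Cauchy-Schwarz inequality the right side is at most $\sqrt{P_j(y)P_{j'}(y)}$.

3. Since $j$ was arbitrary, $\mu(y)\ge\gamma^n\,\mathrm{tr}[E_yX^{\otimes n}]$. Summation over $y$ yields $\sum_y\mu(y)\ge\gamma^n(\mathrm{tr}\,X)^n=(c\gamma)^n$, and Lemma 1 completes the proof. □

## 4 Error Bound for Blockwise Adaptive Measurements

Measurements in $\mathrm{AD}_k$ need not be PPT, so Theorem 2 requires another argument. We show that a block of weakly excited copies behaves, on average over the outcomes, like a single qubit up to terms of third order.

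**Lemma 2.** *For every $\varepsilon\in(0,1]$ there is $t_0\in(0,1/2]$ such that the following holds for $0<t\le t_0$ and $M\ge2$. Let $e_0,e_1,\dots$ be finitely or countably many orthonormal vectors, and let*

$$\psi_\theta=b\sum_{l\ge0}a_le^{\mathrm il\theta}e_l,\qquad a_0=1,\quad0\le a_l\le t^l,\quad b\ge e^{-t^2/2}\ .$$

*For every POVM $\{|\varphi_y\rangle\langle\varphi_y|\}$ with at most countably many outcomes there is a probability distribution $q$ such that, for all $\theta$ and $\theta':=\theta+\pi+\pi/M$,*

$$\sum_{y:\,q(y)>0}\frac{q(y)^2}{|\langle\varphi_y|\psi_\theta\rangle|\,|\langle\varphi_y|\psi_{\theta'}\rangle|}\le\frac1\gamma\,e^{(2+2\varepsilon)t^2}\ .\tag{3}$$

*Proof.* All implied constants depend only on $\varepsilon$.

1. Let $\mathbb E$ denote expectation under the distribution $q_0(y):=|\langle\varphi_y|e_0\rangle|^2$. On its support put $z_l:=a_l\langle\varphi_y|e_l\rangle/\langle\varphi_y|e_0\rangle$. Completeness of the POVM gives $\mathbb Ez_l=a_l\langle e_0|e_l\rangle=0$ and $\mathbb E|z_l|^2\le t^{2l}$ for $l\ge1$. Write

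$$z:=z_1,\qquad u_\theta:=1+ze^{\mathrm i\theta},\qquad g_\theta:=\sum_{l\ge2}z_le^{\mathrm il\theta},\qquad g:=\sum_{l\ge2}|z_l|\ .$$

Then $|\langle\varphi_y|\psi_\theta\rangle|=b\sqrt{q_0(y)}\,|u_\theta+g_\theta|$. Using Minkowski's inequality and $t\le1/2$, we have

$$\mathbb E|z|^2\le t^2,\qquad\mathbb Eg^2\le4t^4,\qquad\mathbb Eg_\theta=0\ .\tag{4}$$

With $\delta=\theta'-\theta$, the imaginary part of $e^{\mathrm i\delta/2}u_\theta\overline{u_{\theta'}}$ equals $\gamma(1-|z|^2)$, as in (2). Therefore

$$|u_\theta|\,|u_{\theta'}|\ge\gamma(1-|z|^2)\ .\tag{5}$$

2. Put $\eta:=1-(1+\varepsilon)^{-1/2}$ and

$$\chi:=\bigl(1-(1+\varepsilon)|z|^2\bigr)_+\,\mathbf 1\{g\le\eta/2\},\qquad Z:=\mathbb E\chi\ .$$

By (4) and Markov's inequality, $1\ge Z\ge1-(1+\varepsilon)t^2-O(t^4)$. For small $t$ we may thus define $q:=q_0\chi/Z$.

Where $\chi>0$ we have $|u_\theta|\ge\eta$, so that $h_\theta:=g_\theta/u_\theta$ satisfies $|h_\theta|\le g/\eta\le1/2$. There, by (5),

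$$|\langle\varphi_y|\psi_\theta\rangle|\,|\langle\varphi_y|\psi_{\theta'}\rangle|\ge\gamma\,b^2q_0\,\chi\,|1+h_\theta|\,|1+h_{\theta'}|\ .$$

Below, terms with a factor $\chi$ are read as zero where $\chi=0$. The left side of (3) is at most

$$\frac{e^{t^2}}{\gamma Z^2}\,\mathbb E\frac{\chi}{|1+h_\theta||1+h_{\theta'}|}\le\frac{e^{t^2}}{\gamma Z^2}\Bigl(Z-\mathrm{Re}\,\mathbb E[\chi h_\theta+\chi h_{\theta'}]+O(t^4)\Bigr)\ .\tag{6}$$

Here we used (4) and the expansion $|1+h|^{-1}=1-\mathrm{Re}\,h+O(|h|^2)$ for $|h|\le1/2$.

3. We claim that $|\chi/u_\theta-1|=O(|z|+g)$. Where $\chi>0$, this follows from $|\chi-u_\theta|\le3|z|$ and $|u_\theta|\ge\eta$. Where $\chi=0$, the left side is $1$, and either $|z|^2\ge1/2$ or $g>\eta/2$. Hence (4) and the Cauchy-Schwarz inequality give

$$\mathbb E[\chi h_\theta]=\mathbb E\bigl[(\chi/u_\theta-1)\,g_\theta\bigr]=O(t^3)\ ,$$

and likewise for $\theta'$. So (6) is at most $\gamma^{-1}\exp\bigl((2+\varepsilon)t^2+O(t^3)\bigr)$. This proves (3) for small enough $t_0$. □

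*Proof (Theorem 2).* Take $t_0$ from Lemma 2. Split the elements of every block POVM into operators of rank one, and let later choices ignore the additional information. Keeping the entire refined record can only decrease the pair error probabilities. We may therefore assume that $E$ has this form.

For a block of $\ell\le k$ copies we have

$$v(\theta)^{\otimes\ell}=(1+\tau^2)^{-\ell/2}\sum_{l=0}^\ell\binom\ell l^{1/2}\tau^le^{\mathrm il\theta}e_l\ ,$$

where $e_l$ is the normalized sum of the basis vectors with $l$ ones. Lemma 2 applies with $t=\tau\sqrt\ell$. By the assumption on $\gamma$, the right side of (3) is at most $\Lambda^\ell$, where $\Lambda:=e^{(2+4\varepsilon)\tau^2}$.

Define a distribution $Q$ on complete records by drawing each block outcome from the distribution $q$ that Lemma 2 assigns to the current POVM. Induction on the number of remaining copies gives

$$\sum_{y:\,Q(y)>0}\frac{Q(y)^2}{\sqrt{P_j(y)P_{j'}(y)}}\le\Lambda^n\qquad\text{for every }j\ .$$

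Since $1/\mu\le\sum_j(P_jP_{j'})^{-1/2}$, the Cauchy-Schwarz inequality yields

$$1=\Bigl(\sum_yQ(y)\Bigr)^2\le\sum_y\mu(y)\sum_{y:\,Q(y)>0}\frac{Q(y)^2}{\mu(y)}\le2M\Lambda^n\sum_y\mu(y)\ .$$

Finally, $\xi=2\log\frac{1+\tau^2}{1-\tau^2}\ge4\tau^2$, so $\Lambda\le e^{(1/2+\varepsilon)\xi}$. The theorem follows from Lemma 1. □

## 5 Attainability by Single-Copy Measurements

We now prove Theorems 3 and 4. In both constructions each measurement has one inconclusive outcome, labelled $0$, and every other outcome rules out a hypothesis. Only boundedly many outcomes can then be conclusive, and the exponent is decided by the inconclusive one.

*Proof (Theorem 3).* 1. Keep a list of indices, initially $\{1,\dots,r\}$. At position $\nu$ choose two listed indices $a\ne b$ for which $d:=|\langle v_{a,\nu}|v_{b,\nu}\rangle|$ is *smallest*. If $d=1$, or if only one index is left, perform the trivial measurement with outcome $0$.

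Otherwise discriminate unambiguously between the two vectors, as follows. Omit the subscript $\nu$ and adjust phases so that $\langle v_a|v_b\rangle=d$. Let $\Pi$ project onto the span of $v_a,v_b$. Let $a^\perp,b^\perp$ be unit vectors in this span orthogonal to $v_a,v_b$, respectively, and let $f$ be the normalization of $v_a+v_b$. Put

$$F_0:=\frac{2d}{1+d}|f\rangle\langle f|,\qquad F_a:=\frac{|a^\perp\rangle\langle a^\perp|}{1+d}+\mathbf 1-\Pi,\qquad F_b:=\frac{|b^\perp\rangle\langle b^\perp|}{1+d}\ .$$

The operator $|a^\perp\rangle\langle a^\perp|+|b^\perp\rangle\langle b^\perp|$ has eigenvalue $1-d$ on $f$ and $1+d$ on $v_a-v_b$. Hence the three operators form a POVM. On outcome $a$ or $b$, delete that index from the list. The true index is never deleted.

2. Let $i\ne j$ both be on the list, and let $x:=|\langle v_i|v_j\rangle|$ be their overlap at the current position. By the choice of $a,b$ we have $x\ge d$. The largest eigenvalue of $|v_i\rangle\langle v_i|+|v_j\rangle\langle v_j|$ is $1+x$, so

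$$\sqrt{\langle v_i|F_0|v_i\rangle\langle v_j|F_0|v_j\rangle}\le\frac{d}{1+d}\bigl(|\langle f|v_i\rangle|^2+|\langle f|v_j\rangle|^2\bigr)\le\frac{d(1+x)}{1+d}\le x\ .\tag{7}$$

The bound $x$ also holds for the trivial measurement, since then $x=d=1$.

3. A record $y$ with $P_i(y)P_j(y)>0$ deletes neither $i$ nor $j$. Its set $J$ of conclusive positions therefore has at most $r-2$ elements. For given $J$ there are at most $2^{|J|}$ records. By (7), each of those under consideration satisfies

$$\min\{P_i(y),P_j(y)\}\le\sqrt{P_i(y)P_j(y)}\le\prod_{\nu\notin J}|\langle v_{i,\nu}|v_{j,\nu}\rangle|\ .$$

This proves (1). The last assertion follows from $\sum_{l\le r-2}\binom nl2^l\le(2n+1)^{r-2}$. □

*Proof (Theorem 4).* 1. Call the indices $0,\dots,M-1$ *favoured*. Initially all opposite pairs are *open*. A pair is closed when an outcome designated below rules out one of its members. When no open pair is left, the remaining copies are discarded.

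Before each measurement, consider the smallest and the largest favoured index of an open pair. Rotate coordinates about the polar axis so that their angles become $-\beta$ and $\beta$. Then $0\le\beta\le\frac\pi2-\frac\pi{2M}$, and hence $\sin\beta\le\gamma$. With $s:=\sqrt{1-c^2}$, the state at angle $\theta$ is

$$\rho(\theta)=\tfrac12\bigl(\mathbf 1+s\cos\theta\,\sigma_x+s\sin\theta\,\sigma_y+c\,\sigma_z\bigr)\ .$$

2. Put

$$S:=\frac{\cos\beta}\gamma,\qquad C:=\sqrt{1+S^2},\qquad\lambda_\pm:=\frac{1-cC\pm c/\gamma}{2s^2}\ .$$

Since $\gamma\ge1/\sqrt2$, we have $c(C+1/\gamma)\le\frac3{10}(\sqrt3+\sqrt2)<1$, so $\lambda_\pm>0$. As conclusive POVM elements take the four operators

$$\lambda_+\bigl(\mathbf 1-\rho(\pm\beta)\bigr),\qquad\lambda_-\bigl(\mathbf 1-\rho(\pi\pm\beta)\bigr)\ .$$

Each rules out a member of an open pair and closes that pair. Their sum is $s^{-2}[(1-cC)(\mathbf 1-c\sigma_z)-csS\sigma_x]$. Subtracting it from the identity leaves

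$$F_0=\frac c{s^2}\bigl[(C-c)\mathbf 1+sS\,\sigma_x+(1-cC)\,\sigma_z\bigr]\ .$$

This operator is positive, because $C>c$ and $(C-c)^2=s^2S^2+(1-cC)^2$. Moreover, $\mathrm{tr}[F_0\rho(\theta)]=c(C+S\cos\theta)$.

The unfavoured member of any open pair has an angle within $\beta$ of $\pi$. Under this state the probability of outcome $0$ is at most

$$c(C-S\cos\beta)=\frac c\gamma\Bigl(\sqrt{\gamma^2+\cos^2\beta}-\cos^2\beta\Bigr)\le c\gamma\ .\tag{8}$$

The last step holds because $\gamma^2+\cos^2\beta\ge1$, so this number is at least its square root.

3. If the announced pair has been closed, decide for the member that was not ruled out. Otherwise decide for the favoured member. An error requires that the true state is unfavoured and that its pair stays open to the end. In that event at most $M-1$ outcomes are conclusive. By (8),

$$\overline{\mathrm{Err}}(E^{(n)})\le\sum_{l=0}^{M-1}\binom nl4^l(c\gamma)^{n-l}\ .$$

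Together with Theorem 1 this gives the asserted limit. □

## 6 Attainability by One Joint Measurement

For Theorem 5 we first reduce the hypotheses to two without error. By [12, Lemma 9], this is possible exactly when the Gram matrix is a sum of positive matrices supported on at most two indices each. Diagonal dominance is a familiar sufficient condition for such a decomposition, cf. [4]. We use an explicit one.

*Proof (Theorem 5).* Let $G_{ij}:=\langle v_i|v_j\rangle^k$. In a space with orthonormal basis $\{f_j\}\cup\{f_{ij}:i<j\}$ define

$$x_j:=\alpha_jf_j+r^{-1/2}\sum_{l>j}f_{jl}+r^{1/2}\sum_{i<j}G_{ij}f_{ij}\ .$$

The two sums have total squared norm at most $(r-j)/r+(j-1)/r<1$. We can thus choose $\alpha_j$ so that $\|x_j\|=1$. For $i<j$ we have $\langle x_i|x_j\rangle=G_{ij}$. Hence $v_j^{\otimes k}\mapsto x_j$ extends to an isometry on the span of the $v_j^{\otimes k}$.

Apply this isometry to the first $k$ copies and measure in the above basis, with one further outcome for the orthogonal complement of the span. After outcome $f_{ij}$, measure $\{\rho_i,\mathbf 1-\rho_i\}$ on each remaining copy. After any other outcome, discard the remaining copies.

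For $i<j$, the only record that can have positive probability under both states is $f_{ij}$ followed by $n-k$ outcomes $\rho_i$. Its probability under $\rho_j$ is $r\,c_{ij}^{2k}\,c_{ij}^{2(n-k)}$, which proves the theorem. □

## 7 Guaranteed Fractions and Non-identical Factors

It remains to derive the two corollaries.

*Proof (Corollary 1).* Helstrom's bound shows that no guaranteed fraction exceeds $1$, and Theorem 5 gives $\kappa_r(\mathrm{ALL})=1$. By Theorem 3, every class containing $\mathrm{AD}_1$ guarantees at least $1/2$.

Let $r\ge4$, and enlarge $\Sigma_{2,c}$ arbitrarily to $r$ states. By Theorem 1, for any sequence of PPT measurements one of the two opposite pairs has error probability at least $\frac12(c/\sqrt2)^n$ for infinitely many $n$. Hence

$$\kappa_r(\mathrm{PPT})\le\frac12+\frac{\log2}{4\log(1/c)}\ ,$$

and we let $c\to0$. In the same way Theorem 2 gives $\inf_r\kappa_r(\mathrm{AD}_k)\le1/2+\varepsilon$ for every $\varepsilon\in(0,1]$.

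For $r=2$, measure $\{\rho_1,\mathbf 1-\rho_1\}$ on every copy. For $r=3$ we use the sequential test of [15] in a suitable order. Label the states so that $c_{12}$ is the smallest overlap. Test for $\rho_1$ until the first failure, and test for $\rho_3$ on all remaining copies. Since $\rho_1$ never fails its own test, $\mathrm{Err}_{1j}\le c_{1j}^{2n}/2$ for $j=2,3$. For the pair $\{2,3\}$, decide for $2$ exactly when a test for $\rho_3$ has failed. This decision is never wrong under $\rho_3$. Under $\rho_2$ it is wrong with probability at most

$$c_{12}^{2n}+\sum_{l=0}^{n-1}c_{12}^{2l}\,c_{23}^{2(n-l-1)}\le(n+1)\,c_{23}^{2(n-1)}\ .$$

Thus all three Chernoff distances are attained. □

*Proof (Corollary 2).* Let $c_0>0$ be the smallest overlap of two letters. The right side of (1) is at most $(2N+1)^{r-2}c_0^{-(r-2)}e^{-D/2}$. The maximum likelihood decision then proves the first claim.

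For the second claim take the alphabet $\Sigma_{2,c}$, let $N=2n$, and put

$$w_0=v_0^{\otimes n}\otimes v_0^{\otimes n},\quad w_1=v_1^{\otimes n}\otimes v_2^{\otimes n},\quad w_2=v_2^{\otimes n}\otimes v_0^{\otimes n},\quad w_3=v_3^{\otimes n}\otimes v_2^{\otimes n}\ .$$

This follows the pattern of the product basis in [9], in which the second system tells how the first should have been measured. All overlaps between different words are at most $c^n$, with equality for $\{w_0,w_2\}$. Hence $D=n\xi$.

Given a test in $\mathrm{AD}_1$, let $E$ be the measurement it performs on the first $n$ letters. For $m=0,1$, the words $w_m$ and $w_{m+2}$ have the same second half. Under these two hypotheses the final decision is therefore the same randomized function of the outcome of $E$. By Theorem 1 the error probability is at least

$$\overline{\mathrm{Err}}(E)\ge\frac12\Bigl(\frac c{\sqrt2}\Bigr)^n=\frac12\exp\Bigl[-\Bigl(\frac12+\frac{\log2}{2\xi}\Bigr)D\Bigr]\ .$$

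It suffices to choose $c$ so small that $\log2\le2\varepsilon\xi$. □
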